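# Learning with Data-Independent Random Features: Polynomial Overhead for the Gaussian Kernel and Exponential Overhead for the Laplacian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features optimized for the data reach accuracy $O(\epsilon)$ with $\widetilde O(d(\epsilon))$ features, where $d(\epsilon)$ is the degree of freedom. This saving motivates quantum and quantum-inspired algorithms for sampling them. But the saving is measured against a single data-independent distribution, the Fourier transform of the kernel. Here we ask how much of it remains against the best data-independent choice of frequencies. For the Gaussian kernel, we prove that $d(\epsilon)^{O(1)}$ independent frequencies from one fixed distribution suffice for every data distribution. The bound has no other dependence on the accuracy, the input dimension, or the diameter of the data. For the Laplacian kernel, we prove that every data-independent choice needs nearly $1/\epsilon$ frequencies on some data with $d(\epsilon)=\operatorname{polylog}(1/\epsilon)$. We also show that, on the grid used by the quantum sampler, optimization improves on uniformly random frequencies by at most the parameter $Q_{\max}^{(\tau)}$ in the sampler's runtime, up to a logarithm.

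## 1 Introduction

Yamasaki, Subramanian, Sonoda, and Koashi [1] gave a quantum algorithm that samples random features [2] from Bach's data-optimized distribution [3]. Isogai, Murao, and Yamasaki [4] later gave a classical sampler with polynomially related runtime. Those works bound the cost of adapting the features to the data. We study what the adaptation gains.

**Learning with random features:** A translation-invariant kernel is an average of plane waves over a probability measure $\tau$. Random-feature methods draw $M$ frequencies and fit a linear combination of the corresponding waves. Drawing from $\tau$ gives mean squared error $O(\epsilon)$ with $M=\widetilde O(1/\epsilon)$. Drawing from the optimized distribution $q_\epsilon^\ast\,d\tau$ gives the same error with $M=\widetilde O(d(\epsilon))$, which can be polylogarithmic in $1/\epsilon$.

**Problem:** A learner who has not seen the data need not draw from $\tau$. The regression step only needs the chosen waves to approximate the target, so they need not even estimate the original kernel. *Is the exponential saving due to seeing the data, or is $\tau$ merely a poor data-independent choice?*

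**Our contributions:** The two kernels that serve as examples in Ref. [1] give opposite answers.

- (Theorem 1) **For the Gaussian kernel, seeing the data saves at most a polynomial.** Toss a fair coin until it shows heads, double the variance of $\tau$ at each tail, and draw a frequency. In every dimension $D$ and for every data distribution, $d(\epsilon)^{O(1)}$ such draws attain the error $4\epsilon$ guaranteed for optimized features. The coefficients are small, and no importance weights are used.
- (Theorem 2) **For the Laplacian kernel, seeing the data can save an exponential.** No data-independent list of $\operatorname{poly}(D,d(\epsilon),\log(1/\epsilon))$ frequencies suffices, even with dependent frequencies and unrestricted coefficients. This holds for $\exp(-\|x-x'\|_p^p)$ whenever $0<p<2$, so the Gaussian case $p=2$ is the only exception in this family.
- (Theorem 3) **In the discretized setting of Ref. [1], $\widetilde O(Q_{\max}^{(\tau)}d(\epsilon))$ uniformly random frequencies suffice for every kernel.**

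**Comparison with previous works on data-independent features:** Avron et al. [5] constructed a data-independent frequency distribution for the Gaussian kernel. Their feature count depends on the radius of the data and exponentially on $D$. Erdélyi, Musco, and Musco [6] removed the radius and obtained $\operatorname{poly}(d(\epsilon))$ Fourier features for $D=1$; they expected an extension of their bounds to be exponential in $D$. Polynomial sketches [7] and Gegenbauer features [8] handle larger dimensions, but they are not Fourier features and their bounds depend on the radius. Theorem 1 removes both the dimension and the radius, using only independent Fourier features.

Refs. [5–8] prove two-sided spectral approximations of the kernel. We prove the one-sided inequality that yields the learning guarantee of Refs. [1, 3], and our method relies on this freedom. The lower bound of Ref. [5] concerns spectral approximation by samples from $\tau$. Theorem 2 concerns the whole span of an arbitrary data-independent list.

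Several of our tools are borrowed. Self-correction by random shifts is due to Blum, Luby, and Rubinfeld [9]. The leave-one-out argument follows Refs. [10, 11]. Translation invariance was used to bound one-dimensional leverage scores in Ref. [12], and the tensor expansion of the Gaussian kernel appears in Refs. [7, 13].

## 2 Setting of learning with data-independent random features

### 2.1 Optimized random features

Let $\rho$ be a probability measure on $\mathbb R^D$. We absorb the factor $-2\pi$ of Ref. [1] into the frequency and write

$$
\varphi_v(x)=e^{\mathrm i v\cdot x},\qquad k(x,x')=\int\varphi_v(x)\overline{\varphi_v(x')}\,d\tau(v).
$$

Let $\mathcal F$ be the reproducing kernel Hilbert space of $k$. On complex $L_2(\rho)$, let $\Phi_v=|\varphi_v\rangle\langle\varphi_v|$, a rank-one projection. For a probability measure $\mu$ on frequencies and $\lambda>0$, define

$$
\Sigma_\mu=\int\Phi_v\,d\mu(v),\qquad d_\mu(\lambda)=\operatorname{Tr}\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}.
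$$

Scalars stand for multiples of the identity, and $\preceq$ is the positive semidefinite order. The integral operator of $k$ is $\Sigma=\Sigma_\tau$, and its degree of freedom is $d(\epsilon)=d_\tau(\epsilon)$. The optimized density with respect to $\tau$ is

$$
q_\epsilon^\ast(v)=\langle\varphi_v,(\Sigma+\epsilon)^{-1}\varphi_v\rangle/d(\epsilon).
$$

Since $\rho$ is arbitrary, fixing the bandwidth of a kernel loses no generality.

### 2.2 Learning guarantee

A random list $v_1,\dots,v_M$ is *data-independent* if its joint law does not depend on $\rho$. Put $\widehat\Sigma=M^{-1}\sum_m\Phi_{v_m}$. Our upper bounds have the form

$$
\Sigma\preceq A\widehat\Sigma+B\epsilon. \tag{1}
$$

This implies that every $f$ with $\|f\|_{\mathcal F}\le1$ has coefficients $\alpha\in\mathbb C^M$ with

$$
\Big\|f-\sum_m\alpha_m\varphi_{v_m}\Big\|_{L_2(\rho)}^2\le B\epsilon,\qquad \|\alpha\|_2^2\le A/M. \tag{2}
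$$

Indeed, $|f\rangle\langle f|\preceq\Sigma$ by Cauchy–Schwarz, so $h=(A\widehat\Sigma+B\epsilon)^{-1}f$ satisfies $\langle h,f\rangle\le1$. Take $\alpha_m=A\langle\varphi_{v_m},h\rangle/M$. The residual is $B\epsilon h$, and $M\|\alpha\|_2^2/A+B\epsilon\|h\|^2=\langle h,f\rangle\le1$.

## 3 Learning with data-independent random features

### 3.1 Main idea of sampling without the data

Write $\tau_t=N(0,tI_D)$. The Gaussian kernel $e^{-\|x-x'\|_2^2/2}$ has $\tau=\tau_1$. We sample from

$$
\mu_\ast=\sum_{\ell\ge0}2^{-\ell-1}\tau_{2^\ell}. \tag{3}
$$

Samples from $\tau_1$ represent most waves well, but they miss rare frequencies of large leverage. In high dimension, the components of (3) concentrate on different spheres, so samples of larger variance do not land near the missed frequencies. We show that they represent the missed waves nonetheless, in three steps.

First, an approximate linear relation among plane waves remains valid when all its frequencies are shifted together. A random shift therefore expresses a missed wave through waves that are typical for $\tau_t$. Hypercontractivity shows that this fails only on a set whose $\tau_1$-measure is exponentially small in $t$ (Proposition 1).

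Second, sampling from $\tau_t$ corresponds to a narrower kernel, whose degree of freedom may be much larger. We prove that it stays polynomial in $n\approx d(\epsilon)$ if the accuracy is relaxed by a factor $n^{O(t)}$ (Proposition 2). We can afford this, because scale $t$ only has to repair the exponentially rare frequencies left by scale $t/2$.

Third, a set of frequencies of measure $e^{-\operatorname{poly}(n)}$ contributes only a small fraction of $\Sigma+\epsilon$, however small $\epsilon$ is (Proposition 3). The repair can thus stop at $t=\operatorname{poly}(n)$.

### 3.2 Analysis of the required number of features

Throughout, $0<\epsilon,\delta<1$, and $C$ denotes an absolute constant.

**Theorem 1.** *Let $k$ be the Gaussian kernel, and let $D$ and $\rho$ be arbitrary. If*

$$
M\ge C\,(1+d(\epsilon))^{434}\log(2/\delta),
$$

*then $M$ independent samples from $\mu_\ast$ satisfy $\Sigma\preceq80\widehat\Sigma+4\epsilon$ with probability at least $1-\delta$.*

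The exponent was chosen to keep the proof simple and is far too large for practical use. The content of the theorem is that it is an absolute constant. Whenever $d(\epsilon)$ is polylogarithmic in $1/\epsilon$, so is the number of data-independent features. If $\rho$ is supported on $N$ points, then $d(\epsilon)\le N$ for all $\epsilon$, and letting $\epsilon\to0$ gives $\Sigma\preceq80\widehat\Sigma$ with $N^{O(1)}$ features.

**Theorem 2.** *Fix $0<p<2$ and $0<\gamma<1$, and let $k(x,x')=\exp(-\|x-x'\|_p^p)$. For all sufficiently small $\epsilon$, there is a dimension $D\le\epsilon^{-\gamma}$ with the following property. For every random list of $M\le\epsilon^{-1+\gamma}$ frequencies in $\mathbb R^D$, there are a compactly supported $\rho$ and a real function $f$ with*

$$
d(\epsilon)\le(\log(1/\epsilon))^{O(1/\gamma^2)},\qquad\|f\|_{\mathcal F}=1,
$$

*such that, with probability at least $9/10$,*

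$$
\inf_{\alpha\in\mathbb C^M}\Big\|f-\sum_m\alpha_m\varphi_{v_m}\Big\|_{L_2(\rho)}^2\ge\epsilon\log(1/\epsilon).
$$

Sampling from $\tau$ always succeeds with $\widetilde O(1/\epsilon)$ features. For these kernels, no data-independent method improves the exponent of $1/\epsilon$, even if it is promised a polylogarithmic degree of freedom.

Finally, Ref. [1] works with data on $\{0,\dots,G-1\}^D$ and frequencies in $\frac{2\pi}G\{0,\dots,G-1\}^D$. There, $\tau(v)=Q^{(\tau)}(v)/G^D$ once the kernel is normalized to $k(0,0)=1$. The runtime bound for one quantum sample is proportional to $Q_{\max}^{(\tau)}/\epsilon$, up to logarithms, where $Q_{\max}^{(\tau)}=\max_vQ^{(\tau)}(v)$.

**Theorem 3.** *In this setting, let $\kappa=Q_{\max}^{(\tau)}$ and $L=\max\{1,\kappa d(\epsilon)\}$. Then $M\ge CL\log(2L/\delta)$ independent uniform frequencies satisfy $\Sigma\preceq2\kappa\widehat\Sigma+\epsilon$ with probability at least $1-\delta$. Moreover, $q_\epsilon^\ast(v)\ge1/\kappa$ for every grid frequency $v$.*

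For exact sampling, the last assertion gives a lower bound on the quantity $Q_{\min}$, which is left as a parameter in the regression runtime of Ref. [1].

## 4 Conclusion

Whether Fourier features must be adapted to the data depends on the kernel. For the Gaussian kernel, a random bandwidth replaces the optimized distribution at polynomial cost. For the Laplacian kernel, the exponential saving survives every data-independent choice of frequencies. We have not determined the best exponent in Theorem 1, and we do not know whether it can approach $1$.

## Broader Impact

This work is theoretical. It helps identify the kernels for which a data-dependent sampler, quantum or classical, can be worth its cost.

# Supplementary Material

Section A collects known tools. Sections B–D prove the three propositions described in Sec. 3.1, and Sec. E combines them to prove Theorem 1. Sections F and G prove Theorems 2 and 3. Logarithms are natural unless a base is shown.

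## A Basic tools

We use the following elementary facts.

- For $A\succeq\lambda>0$, we have $\Phi_v\preceq LA$ if and only if $\langle\varphi_v,A^{-1}\varphi_v\rangle\le L$.
- Multiplication by $\varphi_w$ is a unitary $U_w$, and $U_w\Phi_vU_w^\dagger=\Phi_{v+w}$.
- The map $A\mapsto\operatorname{Tr}A(A+\lambda)^{-1}$ is increasing and concave on positive trace-class operators.

Let $T_\mu(n)$ be the sum of all eigenvalues of $\Sigma_\mu$ except the $n$ largest. If vectors $\phi_x$ in a Hilbert space have the kernel of $\mu$ as their inner products, the Eckart–Young theorem gives

$$
T_\mu(n)=\min_{\dim E\le n}\int\operatorname{dist}^2(\phi_x,E)\,d\rho(x). \tag{4}
$$

We also have

$$
d_\mu(\lambda)\le n+T_\mu(n)/\lambda,\qquad T_\mu(n)\le n\lambda\ \text{ if }n\ge2d_\mu(\lambda). \tag{5}
$$

For the second bound, at most $2d_\mu(\lambda)$ eigenvalues exceed $\lambda$, and the others sum to at most $2\lambda d_\mu(\lambda)$.

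We use four published results.

**Operator Bernstein inequality [14].** Let $L\ge1$, and let $X_1,\dots,X_M$ be IID positive operators on a separable Hilbert space with $\operatorname{Tr}X_m\le L$ and $\mathbb EX_m\preceq1$. If $M\ge CL\log(2L/\delta)$, then $\|M^{-1}\sum_mX_m-\mathbb EX_1\|\le1/2$ with probability at least $1-\delta$.

**Gaussian hypercontractivity [15].** For $t>1$ and $b(v)=\int F(v+z)\,d\tau_{t-1}(z)$,

$$
\|b\|_{L_{t+1}(\tau_1)}\le\|F\|_{L_2(\tau_t)}. \tag{6}
$$

Also, a polynomial $P$ of degree at most $n$ satisfies $\|P\|_{L_4(\tau_1)}\le3^{n/2}\|P\|_{L_2(\tau_1)}$.

**Turán–Nazarov inequality [16].** Let $P(y)=\sum_{j=1}^mc_je^{\mathrm i\lambda_jy}$ with real $\lambda_j$. If $S$ is a subset of positive Lebesgue measure of an interval $I$, then

$$
\sup_I|P|\le(C|I|/|S|)^{m-1}\sup_S|P|. \tag{7}
$$

**Stable densities [17].** For $0<p<2$, the law on $\mathbb R$ with characteristic function $e^{-|x|^p}$ has density at least $c_p(1+|v|)^{-1-p}$, for some $c_p>0$.

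The next two lemmas are standard in substance.

**Lemma 1** (Frequencies of bounded leverage). *Let $L\ge1$ and $\mathcal H=\{v:\Phi_v\not\preceq L(\Sigma_\mu+\lambda)\}$. With probability at least $1-\delta$, a sample of $M\ge CL\log(2L/\delta)$ independent frequencies from $\mu$ satisfies*

$$
\Sigma_\mu\preceq2\widehat\Sigma+\lambda+2\int_{\mathcal H}\Phi_v\,d\mu(v).
$$

*Proof.* Put $A=\Sigma_\mu+\lambda$. The Bernstein inequality for $X_m=\mathbf 1[v_m\notin\mathcal H]A^{-1/2}\Phi_{v_m}A^{-1/2}$ gives $\Sigma_\mu-\int_{\mathcal H}\Phi_v\,d\mu\preceq\widehat\Sigma+A/2$. Rearranging proves the claim. ∎

**Lemma 2** (Leave-one-out bound). *Let $u_0,\dots,u_m$ be IID from $\mu$, and form $\widehat\Sigma$ from $u_1,\dots,u_m$. For $0<L\le m$,*

$$
\Pr[\Phi_{u_0}\not\preceq L(\widehat\Sigma+\lambda)]\le2d_\mu(\lambda)/L.
$$

*Proof.* Let $S=\sum_{i=0}^m\Phi_{u_i}$ and $\ell=\langle\varphi_{u_0},(S+m\lambda)^{-1}\varphi_{u_0}\rangle$. Exchangeability and concavity give

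$$
\mathbb E\ell=\frac{\mathbb E\operatorname{Tr}S(S+m\lambda)^{-1}}{m+1}\le\frac{d_\mu(\lambda)}m.
$$

By the Sherman–Morrison formula, $\ell=z/(1+z)$, where $z=\langle\varphi_{u_0},(m\widehat\Sigma+m\lambda)^{-1}\varphi_{u_0}\rangle$. The event in question is $z>L/m$, which forces $\ell>L/(2m)$. Apply Markov's inequality. ∎

## B Self-correction of missed frequencies

In Secs. B–E the kernel is Gaussian. We abbreviate $\Sigma_{\tau_t}$, $d_{\tau_t}$, and $T_{\tau_t}$ to $\Sigma_t$, $d_t$, and $T_t$. For $s\le t$, the operator $\Sigma_t$ is an average of unitary conjugates of $\Sigma_s$. Concavity therefore gives $d_s(\lambda)\le d_t(\lambda)$.

**Proposition 1** (Self-correction). *Let $t>1$ and $K\ge1$, let $N\ge d_t(\lambda)$ be an integer, and put $L=128N^3K^2/\delta$. Form $\widehat\Sigma$ from at least $L$ independent samples of $\tau_t$. With probability at least $1-\delta$,*

$$
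\tau_1\{v:\Phi_v\not\preceq8NL(\widehat\Sigma+\lambda)\}\le K^{-t}.
$$

*Proof.* Let $\mathcal B=\{w:\Phi_w\not\preceq L(\widehat\Sigma+\lambda)\}$. By Lemma 2 and Markov's inequality, with probability at least $1-\delta$,

$$
\tau_t(\mathcal B)\le\frac{2N}{L\delta}=(8NK)^{-2}.
$$

Fix such a sample, and put $b(v)=\Pr_{z\sim\tau_{t-1}}[v+z\in\mathcal B]$. By (6), $\|b\|_{L_{t+1}(\tau_1)}\le1/(8NK)$. Hence $b(v)<1/(8N)$ outside a set of $\tau_1$-measure at most $K^{-t-1}$.

Fix $v$ with $b(v)<1/(8N)$. Put $m=4N$, and draw $u_0,\dots,u_m$ independently from $\tau_{(t-1)/2}$. By Lemma 2 with threshold $m$, with probability at least $1/2$,

$$
\Phi_{u_0}\preceq\sum_{i=1}^m\Phi_{u_i}+m\lambda. \tag{8}
$$

Each $u_i-u_0$ has law $\tau_{t-1}$. So the probability that some $v+u_i-u_0$ lies in $\mathcal B$ is at most $mb(v)<1/2$.

There is therefore an outcome for which (8) holds and none of these frequencies lies in $\mathcal B$. Conjugating (8) by $U_{v-u_0}$ gives

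$$
\Phi_v\preceq\sum_{i=1}^m\Phi_{v+u_i-u_0}+m\lambda\preceq mL(\widehat\Sigma+\lambda)+m\lambda\preceq8NL(\widehat\Sigma+\lambda).\qquad∎
$$

## C Comparison of Gaussian kernels with different bandwidths

Write $|x|$ for the Euclidean norm. In $\bigoplus_{j\ge0}(\mathbb R^D)^{\otimes j}$, define the unit vectors

$$
\phi_x=e^{-|x|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.
$$

Their inner products are $e^{-|x-x'|^2/2}$, so $x\mapsto\phi_{\sqrt t\,x}$ represents the kernel of $\tau_t$.

Let $\mathcal K$ be the closed span of the $\phi_x$. For each $c$, the map $\phi_x\mapsto\phi_{x-c}$ extends to an isometry of $\mathcal K$, which we call a translation. Projecting a subspace onto $\mathcal K$ increases neither its dimension nor its distance from any $\phi_x$.

**Lemma 3** (Centers of a subspace). *Let $E\subset\mathcal K$ have dimension at most $n$, put $e(x)=\operatorname{dist}^2(\phi_x,E)$, and let $\eta>0$. There is a set $\mathcal C$ of at most $n$ points such that $\omega(x)=\min\{1,\operatorname{dist}(x,\mathcal C)\}$ satisfies*

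$$
\omega(x)^{2n}\le(64n)^n(e(x)+\eta)\qquad\text{for all }x\in\mathbb R^D.
$$

*Proof.* Take distinct points $x_0,\dots,x_n$, and put $\delta_i=\min\{1,\min_{j\ne i}|x_i-x_j|\}$. We first show that

$$
\delta_i^{2n}\le(16n)^ne(x_i)\quad\text{for some }i. \tag{9}
$$

Fix $i$, translate $x_i$ to the origin, and let $a_j=x_j/|x_j|^2$ for $j\ne i$. The vector

$$
\sum_{S\subset\{0,\dots,n\}\setminus\{i\}}(-1)^{|S|}\sqrt{|S|!}\,\bigotimes_{j\in S}a_j
$$

has inner product $e^{-|y|^2/2}\prod_{j\ne i}(1-a_j\cdot y)$ with $\phi_y$. Projecting it onto $\mathcal K$ and translating back gives a vector $\psi_i$ with

$$
\langle\psi_i,\phi_{x_j}\rangle=\mathbf 1[i=j],\qquad\|\psi_i\|\le2^n\sqrt{n!}\,\delta_i^{-n}.
$$

The $\phi_{x_i}$ thus span a space of dimension $n+1$, which contains a unit vector $z\perp E$. Projecting $z=\sum_i\langle\psi_i,z\rangle\phi_{x_i}$ onto $E^\perp$ gives $1\le\sum_i\|\psi_i\|\sqrt{e(x_i)}$. Since $(n+1)^24^nn!\le(16n)^n$, this proves (9).

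Now put $r(x)=((16n)^n(e(x)+\eta))^{1/(2n)}$, which is bounded away from zero. Start with $\mathcal C=\emptyset$ and $\omega\equiv1$. While $\mathcal U=\{x:\omega(x)>2r(x)\}$ is nonempty, add to $\mathcal C$ a point of $\mathcal U$ at which $r\le2\inf_{\mathcal U}r$, and update $\omega$. The set $\mathcal U$ shrinks at each step.

Suppose that $n+1$ points $x_0,\dots,x_n$ were added in this order. For $i<j$ we would have

$$
\min\{1,|x_i-x_j|\}>2r(x_j)\ge\max\{r(x_i),r(x_j)\}.
$$

Then $\delta_i>r(x_i)$ for all $i$, contradicting (9). So the process stops with at most $n$ points and with $\omega\le2r$ everywhere. ∎

**Proposition 2** (Comparison of bandwidths). *For every $D$, every $\rho$, every integer $n\ge128$, and every $t\ge4$,*

$$
T_t(n^{25})\le n^{12t}\,T_1(n).
$$

*Proof.* It suffices to show that

$$
T_s(n^5)\le n^{2s^2}T_1(n)\qquad(s\ge2). \tag{10}
$$

Indeed, take $s=\sqrt t$. Applying (10) first to the data dilated by $\sqrt s$ and then to the original data gives $T_t(n^{25})\le n^{10t}T_s(n^5)\le n^{12t}T_1(n)$.

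Let $E\subset\mathcal K$ attain $T_1(n)$ in (4), let $\eta>T_1(n)$, and take $e$, $\mathcal C$, and $\omega$ from Lemma 3. The set $X_0=\{x:e(x)\le1/2\}$ satisfies $\rho(X_0^c)\le2\eta$.

*Clustering.* Put $R^2=\log(8n)$. Suppose $m$ points of $X_0$ have pairwise distances greater than $R$, and let $A$ be the sum of the projections onto their vectors $\phi_x$. Then

$$
m/2\le\operatorname{Tr}(P_EA)\le\sqrt n\,\|A\|_{\mathrm{HS}}\le\sqrt{n\,(m+m^2/(8n))},
$$

so $m\le8n$. A maximal such set, together with $\mathcal C$, gives at most $9n$ centers. Assign each $x\in X_0$ to its nearest center $c$, and put $y=x-c$. Then

$$
|y|\le R,\qquad\min\{1,|y|\}\le\omega(x).
$$

*Low degrees.* Fix $c$ and translate it to the origin. Let $E_j$ be the projection of the translated $E$ onto $(\mathbb R^D)^{\otimes j}$. Then $\dim E_j\le n$ and

$$
\operatorname{dist}^2(y^{\otimes j},E_j)\le j!\,e^{|y|^2}e(x).
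$$

Dilation multiplies the squared error in degree $j$ by $s^j$. We offset this by approximating the two halves of the tensor separately. Put $j_1=\lfloor j/2\rfloor$, $j_2=\lceil j/2\rceil$, and $F_j=E_{j_1}\otimes E_{j_2}$.

For projections $P$ and $Q$, we have $1-P\otimes Q\preceq(1-P)\otimes1+1\otimes(1-Q)$. Together with $j_1!\,j_2!\le j!$, this gives

$$
\frac{\operatorname{dist}^2(y^{\otimes j},F_j)}{j!}\le e^{|y|^2}e(x)\left(\frac{|y|^{2j_1}}{j_1!}+\frac{|y|^{2j_2}}{j_2!}\right).
$$

Each integer $i$ occurs at most four times as $j_1$ or $j_2$, always with $j\le2i+1$. Therefore

$$
e^{-s|y|^2}\sum_j\frac{s^j}{j!}\operatorname{dist}^2(y^{\otimes j},F_j)\le4s\,e(x)\sum_i\frac{(s^2|y|^2)^i}{i!}\le4s(8n)^{s^2}e(x). \tag{11}
$$

*High degrees.* Let $J=\lceil n\log_2(64n)\rceil$. The squared norm of $\phi_{\sqrt s\,y}$ in degrees at least $J$ is a Poisson tail with mean $s|y|^2$. It is at most

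$$
\frac{(s|y|^2)^J}{J!}\le\omega(x)^{2n}\frac{(sR^2)^J}{J!}\le\omega(x)^{2n}2^{-J}e^{2sR^2}\le(8n)^{2s}(e(x)+\eta), \tag{12}
$$

where the last step uses Lemma 3.

*Combining the clusters.* For each center $c$, project $\bigoplus_{j<J}F_j$ onto $\mathcal K$ and translate the origin to $\sqrt s\,c$. The sum of these subspaces has dimension at most $9n^3J\le n^5$. For $x\in X_0$, its squared distance from $\phi_{\sqrt s\,x}$ is at most the sum of (11) and (12). For other $x$ it is at most $1$. By (4),

$$
T_s(n^5)\le\big(2+4s(8n)^{s^2}+2(8n)^{2s}\big)\eta\le(16n)^{s^2}\eta\le n^{2s^2}\eta.
$$

Letting $\eta\downarrow T_1(n)$ proves (10). ∎

## D Contribution of very rare frequencies

**Proposition 3** (Uniform integrability). *There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $T_1(n)\le n\epsilon$, every measurable $\mathcal H\subset\mathbb R^D$ satisfies*

$$
\int_{\mathcal H}\Phi_v\,d\tau_1(v)\preceq e^{n^4}\sqrt{\tau_1(\mathcal H)}\,(\Sigma+\epsilon).
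$$

*Proof.* Fix $h\in L_2(\rho)$ and put $g(v)=\langle h,\varphi_v\rangle$. Norms of functions of $v$ are taken under $\tau_1$, so $\|g\|_2^2=\langle h,\Sigma h\rangle$. By Cauchy–Schwarz, it suffices to prove

$$
\|g\|_4^2\le e^{n^4}(\|g\|_2^2+\epsilon\|h\|^2). \tag{13}
$$

Apply Lemma 3 to a subspace attaining $T_1(n)$, with $\eta=n\epsilon$. This gives $\int\omega^{2n}d\rho\le2n(64n)^n\epsilon$.

If $\omega(x)<1$, let $c$ be the center nearest to $x$, and replace $\varphi_v(x)$ by

$$
e^{\mathrm iv\cdot c}\sum_{j<n}\frac{(\mathrm iv\cdot(x-c))^j}{j!}.
$$

The error is at most $|v\cdot(x-c)|^n/n!$. Its $L_4$ norm is at most $(4n)^{n/2}\omega(x)^n/n!\le\omega(x)^n$ for large $n$. If $\omega(x)=1$, replace $\varphi_v(x)$ by zero, and the error again has norm $\omega(x)^n$.

Integrating against $\overline h\,d\rho$ gives $g=g_0+g_1$, where

$$
g_0(v)=\sum_{c\in\mathcal C}e^{\mathrm iv\cdot c}P_c(v),\quad\deg P_c<n,\qquad\|g_1\|_4^2\le2n(64n)^n\epsilon\|h\|^2. \tag{14}
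$$

The last bound follows from the Minkowski and Cauchy–Schwarz inequalities.

Rotate coordinates so that $\mathcal C$ lies in the span of the first $\min\{n,D\}$ axes. As a function of any one of these coordinates, $g_0$ is a locally uniform limit of exponential sums with real frequencies and at most $n^2$ terms. To see this, replace each monomial factor by a finite difference in the frequency.

Such a univariate function $P$ obeys (7) with $m=n^2$. The set $\{|y|\le1:|P(y)|\le2\|P\|_2\}$ has Gaussian measure at least $0.68-0.25$, and hence Lebesgue measure at least $1$. Thus

$$
|P(y)|\le2\big(C(2+|y|)\big)^{n^2}\|P\|_2,\qquad\text{so}\qquad\|P\|_4\le e^{O(n^2\log n)}\|P\|_2.
$$

As a function of all the remaining coordinates together, $g_0$ is a polynomial of degree less than $n$. For this block the corresponding constant is $3^{n/2}$.

These constants multiply across the at most $n+1$ blocks, by the Minkowski inequality $\big\|\|F\|_{L_2(dy)}\big\|_{L_4(dz)}\le\big\|\|F\|_{L_4(dz)}\big\|_{L_2(dy)}$. Hence $\|g_0\|_4\le B\|g_0\|_2$ with $B=e^{O(n^3\log n)}$. It follows that

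$$
\|g\|_4\le B\|g\|_2+(B+1)\|g_1\|_4.
$$

Together with (14), this proves (13) for sufficiently large $n$. ∎

## E Required number of features for the Gaussian kernel

*Proof of Theorem 1.* Let $n=\max\{n_0,\lceil2d(\epsilon)\rceil\}$, where $n_0\ge128$ is a sufficiently large absolute constant. By (5), $T_1(n)\le n\epsilon$. We first show that $M\ge n^{434}$ samples satisfy

$$
\Sigma\preceq20\widehat\Sigma+4\epsilon \tag{15}
$$

with probability at least $3/4$.

*Parameters.* Let $t_\ast$ be the power of two in $[n^4,2n^4)$, and let $\mathcal T=\{8,16,\dots,t_\ast\}$. Put

$$
N=n^{26},\qquad K=n^{108},\qquad L=128N^3K^2n\le n^{296},\qquad\lambda_t=n^{12t}\epsilon.
$$

For $t\in\mathcal T$, Proposition 2 and (5) give $d_t(\lambda_t)\le n^{25}+n\le N$. Since $8NL\le n^{107}K^2$ and $t\ge8$, we also have

$$
K^{-t/2}\cdot8NL\cdot n^{12t}\le K^{-t/4}n^{107+12t}=n^{107-15t}\le t^{-2}. \tag{16}
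$$

*Samples at each scale.* A sample from $\mu_\ast$ is drawn with variance $t$ with probability $1/(2t)$. By Chebyshev's inequality, except with probability at most $32n^4/M$, each $t\in\{1\}\cup\mathcal T$ is used at least $M/(4t)$ times. Condition on such a choice of variances. Let $\widehat\Sigma^{(t)}$ be the average of $\Phi_v$ over the samples of variance $t$. Then $\widehat\Sigma^{(t)}\preceq4t\widehat\Sigma$.

Put $\mathcal H_4=\{v:\Phi_v\not\preceq nK^4(\Sigma+\epsilon)\}$. The leverage $\langle\varphi_v,(\Sigma+\epsilon)^{-1}\varphi_v\rangle$ has mean $d(\epsilon)\le n$, so $\tau_1(\mathcal H_4)\le K^{-4}$. As $nK^4=n^{433}$, Lemma 1 applies to the samples of variance $1$. Except with probability $1/n$,

$$
\Sigma\preceq8\widehat\Sigma+\epsilon+2\int_{\mathcal H_4}\Phi_v\,d\tau_1. \tag{17}
$$

For $t\in\mathcal T$, put

$$
\mathcal H_t=\{v:\Phi_v\not\preceq8NL(\widehat\Sigma^{(t)}+\lambda_t)\}.
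$$

Since $M/(4t)\ge L$, Proposition 1 gives $\tau_1(\mathcal H_t)\le K^{-t}$ except with probability $1/n$. There are $O(\log n)$ scales, so all the events above hold together with probability at least $3/4$.

*Combining the scales.* Every $v\in\mathcal H_4$ lies either in $\mathcal H_{t_\ast}$ or in $\mathcal H_{t/2}\setminus\mathcal H_t$ for some $t\in\mathcal T$. By Proposition 3 and (16),

$$
\begin{aligned}
\int_{\mathcal H_4}\Phi_v\,d\tau_1
&\preceq e^{n^4}K^{-t_\ast/2}(\Sigma+\epsilon)+\sum_{t\in\mathcal T}K^{-t/2}\,8NL(\widehat\Sigma^{(t)}+\lambda_t)\\
&\preceq\tfrac14(\Sigma+\epsilon)+\sum_{t\in\mathcal T}t^{-2}(4t\widehat\Sigma+\epsilon)\\
&\preceq\tfrac14\Sigma+\widehat\Sigma+\tfrac12\epsilon.
\end{aligned}
$$

Substituting into (17) gives $\Sigma\preceq\frac12\Sigma+10\widehat\Sigma+2\epsilon$, which is (15).

*Amplifying the probability.* Under the hypothesis of the theorem, we can form $b=\lceil8\log(2/\delta)\rceil$ disjoint batches of size $\lfloor M/b\rfloor\ge n^{434}$. By Hoeffding's inequality, at least half of them satisfy (15) with probability at least $1-\delta$. These batches contain at least $M/4$ samples. Averaging their inequalities gives $\Sigma\preceq80\widehat\Sigma+4\epsilon$. ∎

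## F Lower bound for the Laplacian kernel

The construction hides a few coordinates among many. A useful frequency must be large on all the hidden coordinates. A frequency that is large on too many other coordinates is made useless by small perturbations of the data.

*Proof of Theorem 2.* The notation in this proof is local. Put

$$
\Lambda=\lceil\log(1/\epsilon)\rceil,\quad r=\lceil1/\gamma\rceil,\quad j=2r^2,\quad\ell=3\Lambda,\quad n=80\Lambda,
$$

and define $a>0$ and $D$ by

$$
a^p=\Lambda^2\epsilon^{1/r},\qquad D=\lfloor\epsilon^{1/j}a^{-p}\rfloor\le\epsilon^{-\gamma}.
$$

Asymptotic statements refer to $\epsilon\to0$ with $p$ and $\gamma$ fixed. Under $\tau$, the coordinates of $v$ are independent and $p$-stable.

*A random instance.* Choose a uniformly random $r$-element set $I\subset\{1,\dots,D\}$. For each $i\notin I$, independently choose a uniform label $b(i)\in\{1,\dots,n\}$ and a uniform $\xi_i\in[-1,1]$. With $\mathbf e_i$ the coordinate vectors, put $\theta_b=a\sum_{i:b(i)=b}\xi_i\mathbf e_i$. Let $\rho_0$ be the law of

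$$
x=a\sum_{i\in I}S_i\mathbf e_i+\sum_{b=1}^n\sigma_b\theta_b,
$$

where the $S_i\sim\operatorname{Bin}(\ell,1/2)$ and the uniform bits $\sigma_b$ are independent. Let $h(x)=(-1)^{\sum_iS_i}$ and $g(v)=\int h\varphi_v\,d\rho_0$. Then

$$
|g(v)|^2=\prod_{i\in I}\sin^{2\ell}(av_i/2)\prod_{b=1}^n\cos^2(v\cdot\theta_b/2). \tag{18}
$$

The data distribution will be $\rho=(1-\epsilon)\rho_0+\epsilon\rho_1$, with $\rho_1$ chosen below.

*The degree of freedom is small.* Represent $x$ by the function $v\mapsto e^{\mathrm iv\cdot x}$ in $L_2(\tau)$. Write $e^{\mathrm i\sigma_bv\cdot\theta_b}=A_b+(-1)^{\sigma_b}B_b$, where $A_b,B_b=(1\pm e^{\mathrm iv\cdot\theta_b})/2$. These two functions are orthogonal, with squared norms $1-\beta_b$ and $\beta_b$, where

$$
\beta_b=\frac{1-e^{-\|\theta_b\|_p^p}}2,\qquad\sum_b\beta_b\le a^pD\le\epsilon^{1/j}.
$$

Let $E$ be spanned by the functions

$$
e^{\mathrm ia\sum_{i\in I}s_iv_i}\prod_{b\in J}B_b\prod_{b\notin J}A_b,\qquad s_i\in\{0,\dots,\ell\},\quad|J|<j.
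$$

Different blocks use disjoint coordinates. So every point in the support of $\rho_0$ has squared distance from $E$ at most

$$
\sum_{|J|\ge j}\prod_{b\in J}\beta_b\prod_{b\notin J}(1-\beta_b)\le\Big(\sum_b\beta_b\Big)^j\le\epsilon.
$$

For any $\rho_1$, equations (4) and (5) now give $d(\epsilon)\le(\ell+1)^r(n+1)^j+2=\Lambda^{O(1/\gamma^2)}$.

*The norm of $g$ is large.* If $|av_i-\pi|\le\ell^{-1/2}$, then $\sin^{2\ell}(av_i/2)\ge(1-1/(4\ell))^\ell\ge3/4$. By the bound on stable densities, this event has probability $\Omega(a^p/\sqrt\Lambda)$. Hence, for some $c=c(p)>0$ and all small $\epsilon$,

$$
\|g\|_{L_2(\tau)}^2\ge(c\,a^p/\sqrt\Lambda)^r\prod_b(1-\beta_b)\ge\tfrac12(c\Lambda^{3/2})^r\epsilon\ge16\Lambda\epsilon. \tag{19}
$$

*A fixed frequency rarely detects $g$.* Fix $v$, and put $H=\{i:|av_i|\ge1\}$ and $H_0=r+3n\Lambda$.

Suppose $|H|\le H_0$. Then $I\subset H$ with probability at most $(H_0/D)^r$. If $I\not\subset H$, equation (18) gives $|g(v)|^2\le4^{-\ell}\le\epsilon^4$.

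Suppose instead that $|H|>H_0$. Every label occurs in $H\setminus I$, except with probability at most $ne^{-3\Lambda}\le\epsilon^2$. Condition on $I$ and on such labels. The variables $v\cdot\theta_b$ are independent, and

$$
|\mathbb E\cos(v\cdot\theta_b)|=\prod_{i:b(i)=b}\Big|\frac{\sin(av_i)}{av_i}\Big|\le\sin1<0.85.
$$

Thus $\mathbb E|g(v)|^2\le0.925^n\le\epsilon^6$, and $|g(v)|>\epsilon^2$ has conditional probability at most $\epsilon^2$.

In both cases,

$$
\Pr[|g(v)|>\epsilon^2]\le(H_0/D)^r+2\epsilon^2\le\Lambda^{O(r)}\epsilon^{1-\gamma/2}.
$$

The product of this bound with $M\le\epsilon^{-1+\gamma}$ tends to zero. By a union bound and averaging, we can therefore fix an instance for which, with probability at least $0.95$ over the list,

$$
|g(v_m)|\le\epsilon^2\qquad\text{for all }m. \tag{20}
$$

*Large coefficients do not help.* Merge repeated frequencies, which leaves the span unchanged. Let $\rho_1$ be uniform on $[0,R]^D$. For each list, the Gram matrix of its waves in $L_2(\rho_1)$ tends to the identity as $R\to\infty$. Choose $R$ so that this matrix is at least $1/4$ with probability at least $0.95$. With probability at least $0.9$, both this event and (20) hold, and we assume so from now on.

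Define

$$
f(x)=\frac1{\|g\|_{L_2(\tau)}}\int k(x,x')h(x')\,d\rho_0(x').
$$

This function is real, and it satisfies $\|f\|_{\mathcal F}=1$, $|f|\le1$, and $\int hf\,d\rho_0=\|g\|_{L_2(\tau)}$.

Suppose that $\hat f=\sum_m\alpha_m\varphi_{v_m}$ has $\|f-\hat f\|_{L_2(\rho)}^2<\Lambda\epsilon$. Then $\|f-\hat f\|_{L_2(\rho_1)}\le\sqrt\Lambda$. Hence $\|\alpha\|_2\le2(1+\sqrt\Lambda)$, and so $\|\alpha\|_1\le4\sqrt{M\Lambda}$. Since $|h|=1$, equations (19) and (20) give

$$
\|f-\hat f\|_{L_2(\rho_0)}\ge\Big|\int h(f-\hat f)\,d\rho_0\Big|\ge4\sqrt{\Lambda\epsilon}-4\sqrt{M\Lambda}\,\epsilon^2\ge2\sqrt{\Lambda\epsilon}.
$$

The squared error under $\rho$ is then at least $4(1-\epsilon)\Lambda\epsilon>\Lambda\epsilon$, a contradiction. ∎

## G Uniform frequencies in the discretized representation

*Proof of Theorem 3.* Let $\nu$ be uniform on the grid frequencies, and put $\lambda=\epsilon/\kappa$. By orthogonality of characters, $\Sigma_\nu$ is multiplication by the mass function $\rho(x)$. Every frequency therefore has the same leverage with respect to $\nu$:

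$$
\langle\varphi_v,(\Sigma_\nu+\lambda)^{-1}\varphi_v\rangle=\sum_x\frac{\rho(x)}{\rho(x)+\lambda}=d_\nu(\lambda).
$$

Since $\tau\le\kappa\nu$, we have $\Sigma\preceq\kappa\Sigma_\nu$. Monotonicity gives $d(\epsilon)\le d_\nu(\lambda)$, and taking inverses gives

$$
d(\epsilon)\,q_\epsilon^\ast(v)=\langle\varphi_v,(\Sigma+\epsilon)^{-1}\varphi_v\rangle\ge d_\nu(\lambda)/\kappa. \tag{21}
$$

These two bounds imply $q_\epsilon^\ast(v)\ge1/\kappa$.

Averaging (21) over $\tau$ gives $d_\nu(\lambda)\le\kappa d(\epsilon)\le L$. Lemma 1 thus applies to $\nu$ with $\mathcal H=\emptyset$. With probability at least $1-\delta$, it yields $\Sigma\preceq\kappa\Sigma_\nu\preceq2\kappa\widehat\Sigma+\epsilon$. ∎
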